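# The Sharp Cost of Poisoning in High-Dimensional Gaussian Federated Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu et al. report that their reputation-based defence against poisoning becomes more accurate as the model gains parameters. We determine where such a gain must stop, for every defence, in the task of learning an isotropic Gaussian mean with known variance. Suppose that $f=pM<M/2$ of the $M$ clients are malicious and know both the optimum and the honest data. Measure squared error in units of one honest client's squared error. As the number of parameters grows, the minimax error tends to

$$\frac1M\cdot\frac{1+\sqrt p}{1-\sqrt p}\quad\text{if } p\le\tfrac14,\qquad\qquad \frac1M+\frac1{M-2f}\quad\text{if } p\ge\tfrac14 .$$

The first value is exact for every $M$. The second is exact when $4f$ divides $(M-2f)^2$, and otherwise holds up to a factor $1-M^{-1/2}$. The lower bound holds in every dimension, covers any number of rounds, and uses only poisoned data. A one-round, polynomial-time rule attains the limit. Its weights are subjective-logic reputations, with evidence taken from a fractional matching of mutually inconsistent clients. To our knowledge, this risk was previously known only up to constant factors.

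## I. Introduction

A federated model often has far more parameters than there are clients. This can favour the server, because a long update offers many opportunities to notice that its sender is unusual.

Chu et al. [1] build a defence on this observation. Their server tests each parameter of each update, turns the counts of accepted and rejected parameters into a reputation, and averages the updates by reputation. Their Corollary 1 and Remark 1 give an error rate in which several terms vanish as the number $N$ of parameters grows. They also argue that attackers cannot optimise against the score, since it depends on the other clients' inputs.

We ask how far this effect can go. With arbitrarily many parameters and the best possible defence, how much damage can the attackers still do?

**Our contributions.** We answer this question for Gaussian mean estimation, the basic smooth and strongly convex learning task. For $1\le f<M/2$ and $p=f/M$, define

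$$
\Gamma=\begin{cases}\dfrac1M\cdot\dfrac{1+\sqrt p}{1-\sqrt p}, & p\le 1/4,\\[2ex] \dfrac1M+\dfrac1{M-2f}, & p\ge 1/4.\end{cases}\tag{1}
$$

We construct an attack and a reputation score that meet at $\Gamma$, up to the rounding of one integer in the attack.

**Our findings.** Assume isotropic Gaussian noise, and a server that knows the variance and $f$. Normalise one honest client's expected squared error to 1.

- Against attackers who know the optimum and the honest data, no protocol has error below $(1-M^{-1/2})\Gamma$, in any dimension. The bound is $\Gamma$ itself if $p\le1/4$ or $4f\mid(M-2f)^2$ (Theorem 1).
- A polynomial-time reputation rule has error at most $(1+o(1))\Gamma$ when $N\gg M^2\log N$ (Theorem 2).
- Without a limit on computation, $N\gg M/(1-2p)$ suffices (Theorem 3).
- If the attackers' updates are independent of the honest noise, the one-round minimax error tends to $1/(M-f)$ as $N\to\infty$. This is the error of a server that is told who is honest (Theorem 4).

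Section II reviews earlier work. Section III gives the model, the rule and the theorems. Section IV evaluates the bounds, and Section V concludes. The proofs are in the Appendix.

## II. Background

### A. Reputation from Parameter Counts

The defence of [1] uses the residual test of Fu et al. [2] to accept or reject each parameter. Following subjective logic [3], a client with $n_+$ accepted and $n_-$ rejected parameters receives the score

$$\frac{\kappa n_++Wa}{\kappa n_++\eta n_-+W}.\tag{2}$$

Here $W$ and $a$ describe a prior, and $\eta>\kappa$ makes negative evidence count more than positive evidence. With $Q$ samples per client, the rate reported in [1] contains terms of order $N^{-1/2}$. It also contains the terms $p/\sqrt Q+1/\sqrt{QM}+1/Q$, which come from the coordinate-wise median [4].

### B. Challenges in Finding the Limit

When $N$ is large, the honest updates are nearly the vertices of a regular simplex [5]. Two updates at the wrong distance therefore cannot both be honest. Two difficulties remain.

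**Consistent attackers can still do harm.** They can extend the simplex in the direction in which the honest average already errs.

**Conflicts are ambiguous.** The server does not know which of two conflicting clients is lying. An attacker can therefore cast doubt on honest clients by contradicting them. The attackers choose the pattern of conflicts, so a sharp upper bound has to handle every pattern.

### C. Related Work

**Minimax rates.** For small $p$, the minimax error in our units has order $1/M+p^2/N$ [6]. Efficient estimators with dimension-free bias appear in [7], and general covariances are treated in [8]. The closest results are the recent ones of Peng and Neykov [9] and Hammami [10]. They cover every $f<M/2$ and allow constraints on the mean. They determine the risk up to constant factors. We determine its leading constant for an unconstrained mean in high dimension. The transition at $p=1/4$ is not visible at the level of rates.

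**Sharp constants.** Gupta, Hopkins and Price [11] obtain sharp constants for the bias of robust estimation under a covariance bound. Allouah et al. [12] and Bareilles et al. [13] study the best coefficient for approximating the average of arbitrary honest vectors. In our problem the target is the population mean, and the attackers exploit the honest sampling error.

**Attacks.** Hiding a shift within honest noise is the idea of [14]. Placing two groups on opposite sides of $M-2f$ common points is also standard; see, for example, [13]. Our attack combines versions of these two ideas so that the honest updates have exactly their Gaussian law. Canonne et al. [15] separate oblivious from adaptive contamination for mean testing.

**Tools.** Removing a matching from a graph of inconsistencies is a familiar device in Byzantine protocols [16]. Our balanced fractional matching is closely related to lexicographically optimal bases [17] and to the matching decomposition of [18]. We also use the core-set idea for enclosing balls [19] and the classical flat-prior argument for location problems [20]. We prove the versions that we need.

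## III. An Optimal Reputation Method for Large Models

### A. FL Framework

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M$, $f$, $p$ | numbers of clients and attackers, with $1\le f<M/2$, and $p=f/M$ |
| $h$, $m$ | $h=M-f$ and $m=M-2f$ |
| $N$, $Q$ | number of parameters, and samples per client |
| $H$ | the honest set, of size $h$ |
| $w^*$, $x_i$ | the optimum, and the local model of client $i$ |
| $\bar x_A$ | the average of $x_i$ over $i\in A$ |

Each honest client holds $Q$ independent samples $z\sim\mathcal N(w^*,(V/N)I)$, where $w^*\in\mathbb R^N$ is unknown. The loss is $\frac12\|w-z\|^2$, so $V$ is the total gradient variance. An honest client's local model is its sample mean. We choose units in which $V/Q=1$. Then

$$x_i-w^*\sim\mathcal N(0,I/N),\qquad\text{independently for } i\in H.\tag{3}$$

A protocol may use any number of rounds, any amount of memory, and private randomness. It may even collect the raw data. It ends with an estimate $\hat w$. We study

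$$\mathcal E_N(M,f)=\inf_{\text{protocol}}\ \sup_{w^*,\,H,\,\text{attack}}\ \mathbb E\|\hat w-w^*\|^2 .$$

Multiplying by $V/Q$ restores the original units.

### B. A Reputation Score from Pairwise Conflicts

Set

$$\tau=18\sqrt{\frac{\log N}{N}},\qquad \ell=\min\{\sqrt p,\,1-2p\},\qquad \lambda=\frac{(1+\ell)^2}{2\ell h}.$$

*1) Attack detection.* The *conflict graph* joins distinct clients $i$ and $j$ when $\big|\|x_i-x_j\|^2-2\big|>2\tau$. With high probability, $H$ is an independent set of this graph.

*2) Reputation model.* A fractional matching assigns a weight $z_e\ge0$ to each edge so that every load $\rho_i=\sum_{e\ni i}z_e$ is at most 1. Choose one that minimises $\sum_i(1-\rho_i)^2$. The optimal loads are unique by strict convexity.

We treat $\rho_i$ as evidence against client $i$, and $\gamma_i=1-\rho_i$ as evidence in its favour. With $D=\sum_i\gamma_i$, the reputation is

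$$R_i=\frac{\kappa\gamma_i}{\kappa\gamma_i+\eta\rho_i},\qquad\text{where}\quad \frac\eta\kappa=1+\frac1{\lambda D}.\tag{4}$$

This is the score (2) with $W=0$, a different source of evidence, and an explicit ratio of punishment to reward.

*3) Aggregation.*

> **Algorithm 1**
>
> 1. Receive $x_1,\dots,x_M$ and build the conflict graph.
> 2. Compute the loads and the reputations (4).
> 3. Set $\tilde w=\sum_iR_ix_i/\sum_iR_i$. If $D=0$, set $\tilde w=x_1$ instead.
> 4. Find a smallest ball that is centred at a received vector and contains at least $h$ received vectors. Call its centre $x_\circ$.
> 5. Output the projection of $\tilde w$ onto the ball of radius 5 about $x_\circ$.

Steps 4 and 5 only limit the error on rare events. The cost is $O(M^2N)$ arithmetic operations and one convex quadratic program with $O(M^2)$ variables.

### C. Theoretical Guarantees

**Assumption 1 (Noise).** The honest data follow the model of Section III-A. The server knows $V/Q$ and $f$.

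**Assumption 2 (Informed attackers).** The set $H$ is fixed before the data are drawn. The attackers know $w^*$ and the honest data, may collude, and may send arbitrary messages.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, for every $N\ge1$ and every integer $0\le k\le f$,*

$$\mathcal E_N(M,f)\ \ge\ \Gamma_k:=\frac{(\sqrt{h+k}+\sqrt k)^2}{h\,(m+2k)} .$$

*This holds even if the attackers only fabricate their data sets and then follow the protocol. Moreover, $\max_k\Gamma_k=\Gamma$ if $p\le1/4$ or $4f\mid m^2$, and $\max_k\Gamma_k\ge(1-M^{-1/2})\Gamma$ in all cases.*

**Theorem 2 (Efficient upper bound).** *Under Assumptions 1 and 2, if $N\ge3$ and $M\tau\le1$, then Algorithm 1 satisfies*

$$\mathbb E\|\hat w-w^*\|^2\le(1+7M\tau+C/N)\,\Gamma .$$

**Theorem 3 (Fewer parameters).** *Under Assumptions 1 and 2, let $T=(1-2p)N/M$. If $T\ge C$, then a one-round rule, not necessarily efficient, satisfies*

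$$\mathbb E\|\hat w-w^*\|^2\le\Big(1+\frac C{\log T}\Big)\Gamma .$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. For fixed $M$ and $f$ with $p\le1/4$ or $4f\mid m^2$, we have $\lim_{N\to\infty}\mathcal E_N(M,f)=\Gamma$. If instead $M\to\infty$, $N/M\to\infty$ and $f/M\to p\in(0,1/2)$, then*

$$M\,\mathcal E_N(M,f)\ \longrightarrow\ \begin{cases}(1+\sqrt p)/(1-\sqrt p),&p\le1/4,\\ 1+1/(1-2p),&p\ge1/4.\end{cases}$$

Call the attackers *blind* if their vectors are jointly independent of the honest noise. They may still know $w^*$ and collude.

**Theorem 4 (Blind attackers).** *Suppose Assumption 1 holds, $N\ge3$ and $M\tau\le1$. If each client sends its local model once, the minimax error against blind attackers lies between $1/h$ and $1/h+C\tau$.*

**Remark 1 (The transition).** In the attack of Theorem 1, $k$ attackers extend the honest simplex. The other $f-k$ send mirror images of honest clients. Up to rounding, the best choice is $k=\min\{f,\,m^2/(4f)\}$. For $p\le1/4$, all attackers blend in. For $p>1/4$, it pays for some of them to create conflicts.

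**Remark 2 (Other noise).** The main step in Theorem 2, Lemma 3 below, is deterministic. It applies whenever the honest deviations $x_i-w^*$ are nearly orthonormal, whatever their distribution.

## IV. Evaluation of the Bounds

Table II evaluates the limits above. Each entry is the ratio of the optimal squared error to $1/M$, the error when all $M$ clients are known to be honest.

**Table II. Limiting cost of poisoning for large $M$**

| $p$ | 0.01 | 0.1 | 0.2 | 0.25 | 0.3 | 0.4 |
|---|---|---|---|---|---|---|
| Blind attackers, $M/h$ | 1.01 | 1.11 | 1.25 | 1.33 | 1.43 | 1.67 |
| Informed attackers, $M\Gamma$ | 1.22 | 1.92 | 2.62 | 3 | 3.5 | 6 |

**The value of secrecy.** For small $p$, blind attackers raise the error by a fraction of about $p$, and informed attackers by about $2\sqrt p$. This supports the view in [1] that it matters whether attackers can see the other clients' inputs.

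**Ten clients.** The default setting of [1] has $M=10$ and $f=3$. For these values in our model, Theorem 1 with $k=1$ shows that no defence has error below $0.3489$. Algorithm 1 achieves at most $0.35+o(1)$ as $N\to\infty$. Against blind attackers, the limit is $1/7$.

**The original rule.** The algorithm of [1] does not reach these limits, because of its rescaling step. As described there, that step repeatedly subtracts the standard deviation from the largest value of a parameter and adds it to the smallest, until the range is at most a threshold $\varpi$. This preserves the mean. The later steps take only medians and convex combinations. Any output is therefore within $\varpi$ of the plain average in every coordinate, and a single attacker with unrestricted updates can place that average anywhere.

## V. Conclusion

For isotropic Gaussian mean estimation against informed attackers, the benefit of additional parameters ends at the value (1), up to the rounding in Theorem 1. Longer reputation histories and further rounds cannot improve on it. The score used in [1] has a form that reaches this limit once its evidence comes from pairs of clients.

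We have not determined the exact limit for fixed $M$ when $p>1/4$ and $4f\nmid m^2$, nor the constant when $N$ is proportional to $M$. We also do not know whether a polynomial-time rule attains $\Gamma$ when $M\ll N\ll M^2$.

## Appendix: Proofs

We use two facts about the constants:

$$1+\ell+2\lambda f=M\Gamma,\qquad \lambda\ge\Gamma\ge1/m.\tag{5}$$

If $p\ge1/4$, then $\ell=m/M$ and $\lambda=\Gamma=1/m+1/M$, which gives (5). If $p\le1/4$, then $\ell=\sqrt p\le1/2$ and $\lambda=\Gamma/(2\ell)$. This gives the identity and $\lambda\ge\Gamma$. Finally, in this case $\Gamma m-1=2\ell(1-\ell-\ell^2)/(1-\ell)\ge0$.

Fix vectors $x_1,\dots,x_M$ and real numbers $r_1,\dots,r_M$. Define

$$G_{ij}=\tfrac12\big(r_i+r_j-\|x_i-x_j\|^2\big),\qquad u_i(w)=\tfrac12\big(\|x_i-w\|^2-r_i\big).$$

Then

$$\langle x_i-w,\,x_j-w\rangle=G_{ij}+u_i(w)+u_j(w).\tag{6}$$

Consequently, for real coefficients with $\sum_i v_i=1$,

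$$\Big\|\sum_iv_ix_i-w\Big\|^2=v^\top Gv+2\sum_iv_iu_i(w).\tag{7}$$

Write $G_U$ for the principal submatrix on $U$. Matrix norms are operator norms. A graph on $[M]$ is *$\varepsilon$-consistent* if $G_U\preceq(1+\varepsilon)I$ for every independent set $U$. A pair $(H,w)$ is *$\varepsilon$-admissible* if $H$ is an independent set of size $h$ and $\sum_{i\in H}|u_i(w)|\le\varepsilon$.

The quantities $\rho_i,\gamma_i,D,R_i$ and $\tilde w$ of Section III-B make sense for any graph on $[M]$. The upper bounds rest on four lemmas.

**Lemma 1.** *Let $H$ be an independent set of size $h$ in a graph on $[M]$. For $y\ge0$, let $S_y=\{i:\gamma_i>y\}$, and let $a_y$ be the number of members of $H$ with a neighbour in $S_y$. Then:*

*(a) $S_0$ is independent;*

*(b) $\sum_{i\notin H}\gamma_i\le(D-m)/2$, and in particular $D\ge m$;*

*(c) $a_y\le\sum_{i\in S_y\setminus H}\rho_i$ and $M-2a_y\ge D$.*

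**Lemma 2.** *Let the graph be $\varepsilon$-consistent and let $(H,w)$ be $\varepsilon$-admissible. Let $P$ be an independent set disjoint from $H$. Suppose exactly $a\le f$ members of $H$ have a neighbour in $P$. Then*

$$\sum_{i\in P}u_i(w)\le(1+3\varepsilon)\Big(\frac\ell2+\lambda|P|+\frac a{M-2a}\Big).$$

**Lemma 3.** *If the graph is $\varepsilon$-consistent, then $\|\tilde w-w\|^2\le(1+7\varepsilon)\Gamma$ for every $\varepsilon$-admissible pair $(H,w)$.*

**Lemma 4.** *Assume (3) and $M\le N$. Suppose that, with probability at least $1-N^{-6}$, an estimate has squared error at most $\beta$ and $\max_{i\in H}\|x_i-w^*\|^2\le2$. After Steps 4 and 5 are applied to this estimate, its expected squared error is at most $\beta+C\Gamma/N$.*

We also use the following published bound [21, Theorem II.13]. Let an $N\times n$ matrix, $n\le N$, have independent $\mathcal N(0,1/N)$ entries. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $(\sqrt n+t)/\sqrt N$ of 1. Taking $t=4\sqrt{\log N}$, the Gram matrix $F$ of its columns satisfies

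$$\|F-I\|\le\frac{3(\sqrt n+4\sqrt{\log N})}{\sqrt N}\tag{8}$$

with probability at least $1-2N^{-8}$, provided that the right side is at most 3.

### 1) Proof of Lemma 1

(a) If both ends of an edge had load below 1, increasing the weight of that edge would lower the objective.

(b) Every edge has at most one end in $H$. Hence $\sum_{i\in H}\rho_i\le\sum_{i\notin H}\rho_i$. It follows that $\sum_{i\in H}\gamma_i-\sum_{i\notin H}\gamma_i\ge h-f=m$, which is (b).

(c) Let $l\in H$ have a neighbour $i\in S_y$. By (a), $\rho_l=1$. Suppose that $z_{lj}>0$ for some $j$ with $\gamma_j<\gamma_i$. Moving a small weight $t$ from the edge $lj$ to the edge $li$ is feasible. It changes the objective by $2t(\gamma_j-\gamma_i)+2t^2<0$, a contradiction.

Thus the whole unit load of $l$ lies on edges into $S_y$. Their other ends are outside $H$, since $H$ is independent. Summing over $l$ gives the first inequality. The second follows from

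$$M-D=\sum_i\rho_i\ \ge\ a_y+\sum_{i\in S_y\setminus H}\rho_i\ \ge\ 2a_y.\qquad\blacksquare$$

### 2) Proof of Lemma 2

Let $b=|P|\le f$. The case $b=0$ is trivial. Let $H'$ consist of the $g=h-a>0$ members of $H$ with no neighbour in $P$. Then $P\cup H'$ is independent.

For $t>0$, apply (7) with $v_i=-t/b$ on $P$, with $v_i=(1+t)/g$ on $H'$, and with $v_i=0$ elsewhere. The left side is nonnegative, so

$$0\le(1+\varepsilon)\Big(\frac{t^2}b+\frac{(1+t)^2}g\Big)-\frac{2t}b\sum_{i\in P}u_i(w)+\frac{2\varepsilon(1+t)}g .$$

Since $1+t\le(1+t)^2$, this gives

$$\sum_{i\in P}u_i(w)\le(1+3\varepsilon)\,\psi(t),\qquad\text{where}\quad \psi(t)=\frac t2+\frac{b(1+t)^2}{2tg}.$$

*Case $p\le1/4$.* Take $t=\ell$. Then

$$\psi(\ell)=\frac\ell2+\lambda b+\frac{\lambda b\,a}{h-a}.$$

Here $\lambda b\le\lambda f=\frac{\ell(1+\ell)}{2(1-\ell)}\le\frac34$, and $h-a\ge\frac34(M-2a)$. So the last term is at most $a/(M-2a)$.

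*Case $p\ge1/4$.* Put $E=M-2a$, so that $g=(E+m)/2$, and take $t=m/E$. Then

$$\psi(t)=\frac bm+\frac{m/2+b}{E}=\frac bm+\frac{m/2+b}M+\frac{m+2b}M\cdot\frac aE .$$

The first two terms on the right sum to $\ell/2+\lambda b$. The last is at most $a/E$, because $m+2b\le M$. $\blacksquare$

### 3) Proof of Lemma 3

Write $u_i=u_i(w)$ and $Z=\sum_iR_i$. Definition (4) is equivalent to

$$R_i\Big(\lambda+\frac{\rho_i}D\Big)=\lambda\gamma_i.\tag{9}$$

By (5) and Lemma 1(b), $\lambda D\ge1$. Hence $\gamma_i/2\le R_i\le\gamma_i$, and $m/2\le Z\le D\le M$.

Apply Lemma 2 to $P=S_y\setminus H$, which is independent by Lemma 1(a). Since $H$ is independent, the number $a$ in Lemma 2 equals $a_y$. It is at most $f$ by Lemma 1(c). Both parts of Lemma 1(c) then give

$$\sum_{i\in S_y\setminus H}u_i\le(1+3\varepsilon)\Big(\frac\ell2+\sum_{i\in S_y\setminus H}\Big(\lambda+\frac{\rho_i}D\Big)\Big).$$

The map $\gamma_i\mapsto R_i$ is an increasing bijection of $[0,1]$. So for each $t\in[0,1)$, the set $\{i:R_i>t\}$ is one of the sets $S_y$. Integrate the last inequality over $t$, and use (9) and Lemma 1(b):

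$$\sum_{i\notin H}R_iu_i\le(1+3\varepsilon)\Big(\frac\ell2+\lambda\sum_{i\notin H}\gamma_i\Big)\le(1+3\varepsilon)\,\frac{\ell+\lambda(D-m)}2 .$$

Also $\sum_{i\in H}R_iu_i\le\varepsilon$. The weights $R_i/Z$ are supported on the independent set $S_0$. Therefore (7) gives

$$\|\tilde w-w\|^2\le\frac{1+3\varepsilon}Z\Big(\frac{\sum_iR_i^2}Z+\ell+\lambda(D-m)\Big)+\frac{2\varepsilon}Z.\tag{10}$$

Next, sum (9) over $i$. Using $\rho_i\le1-R_i$ and $Z\le D$,

$$\lambda(D-Z)=\frac{\sum_iR_i\rho_i}D\le\frac{\sum_iR_i(1-R_i)}Z=1-\frac{\sum_iR_i^2}Z .$$

By this inequality, (5) and $Z\le M$, the large bracket in (10) is at most

$$1+\ell+\lambda(Z-m)=\lambda Z-M(\lambda-\Gamma)\le\Gamma Z .$$

Finally, $2\varepsilon/Z\le4\varepsilon/m\le4\varepsilon\Gamma$. $\blacksquare$

### 4) Proof of Lemma 4

Let $\zeta=\max_{i\in H}\|x_i-w^*\|$. The ball of Step 4 has radius at most $2\zeta$. It contains an honest vector, because $h>f$. Hence $\|x_\circ-w^*\|\le3\zeta$.

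On the stated event, $3\zeta<5$. The ball of Step 5 then contains $w^*$, so the projection does not increase the error.

In all cases the final error is at most $5+3\zeta$. Moreover $\mathbb E\zeta^4\le M(1+2/N)\le3M$. By Cauchy–Schwarz, the complement of the event contributes at most $C\sqrt M\,N^{-3}$. This is at most $C\Gamma/N$, since $\Gamma\ge1/M$ and $M\le N$. $\blacksquare$

### 5) Proof of Theorem 1

*Reduction to local models.* A Gaussian sample consists of its mean and an independent array of residuals, whose law does not depend on $w^*$. An attacker who has chosen $x_i$ adds fresh residuals to it, and runs the protocol honestly on the resulting data set. The output of any protocol is then a randomised function of $x_1,\dots,x_M$, and this function does not depend on $H$ or $w^*$. It suffices to bound the error of such functions.

*Construction.* Put $n=h+k$ and $c=m+2k$. Partition the clients into a core $J$ of size $c$ and two wings $W_+$ and $W_-$, each of size $f-k$. Fix a bijection $i\mapsto i'$ from $W_+$ to $W_-$.

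Draw independent vectors $y_i\sim\mathcal N(0,I/N)$ for $i\in J\cup W_+$. Set

$$Y_i=y_i-\bar y_J\quad(i\in J\cup W_+),\qquad Y_{i'}=-Y_i\quad(i\in W_+).$$

Independently, choose a uniform sign $s$ and a uniform $k$-subset $B$ of $J$. The honest set is $H=(J\setminus B)\cup W_s$, which has size $h$. For $k\ge1$, define

$$\alpha=\sqrt{k/n},\qquad v=\bar Y_H+\alpha(\bar Y_H-\bar Y_B).$$

For $k=0$, draw an independent $\xi\sim\mathcal N(0,I/(hN))$ and define $v=\bar Y_H+s\xi$. In this case we regard $\xi$ as part of $Y$ and reveal it to the server, which can only help the server.

In both cases the local models are

$$x_i=w^*+Y_i-v .$$

*The construction is a valid attack.* The family $(Y_i)_{i\in W_+}$ is centred Gaussian and independent of $(Y_i)_{i\in J}$. Exchanging the wings therefore preserves the law of $Y$, and it suffices to consider $s=+$. Fix $B$. For $i\in H$ and $k\ge1$,

$$x_i-w^*=(y_i-\bar y_H)+\alpha(\bar y_B-\bar y_H).$$

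The second term is independent of the residuals $(y_i-\bar y_H)_{i\in H}$. It is centred Gaussian with covariance $\alpha^2(1/k+1/h)I/N=I/(hN)$, which is the covariance of $\bar y_H$. For $k=0$, the second term is replaced by $-\xi$, which has the same properties.

Thus, given $(s,B)$, the honest models have exactly the law (3). The attackers know $w^*$ and the honest models, so they can draw their own vectors from the conditional law given these.

*The offset is centred given $Y$.* The received vectors are a function of $Y$ and $\bar x_J=w^*-v$. We have $\sum_{i\in J}Y_i=0$, and the two wings are negatives of each other. Averaging over $B$ and $s$ therefore gives

$$\mathbb E[v\mid Y]=0.\tag{11}$$

*Size of the offset.* For $k=0$, we have $\mathbb E\|v\|^2=(1/m-1/h)+1/h=\Gamma_0$.

For $k\ge1$, take $s=+$ and fix $B$. Then $v=\sum_i\beta_iy_i-\bar y_J$, where $\beta_i=(1+\alpha)/h$ on $H$ and $\beta_i=-\alpha/k$ on $B$. These coefficients satisfy

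$$\sum_i\beta_i^2=\frac{2(1+\alpha)}h,\qquad\sum_{i\in J}\beta_i=1-\frac{(f-k)(1+\alpha)}h .$$

Since $c+f-k=n$,

$$\mathbb E\|v\|^2=\sum_i\beta_i^2-\frac2c\sum_{i\in J}\beta_i+\frac1c=\frac{2(1+\alpha)n-h}{hc}=\frac{(\sqrt n+\sqrt k)^2}{hc}=\Gamma_k .$$

*Averaging over the optimum.* Let $w^*$ be uniform on $[-L,L]^N$, independently of everything else. Fix the estimator's randomness, and write its output as $\hat w(Y,t)$ with $t=w^*-v$. Let $b(Y)$ be the maximum of $\|v\|_\infty$ over the finitely many choices of $(s,B)$.

Given $(Y,s,B)$, the vector $t$ has density $(2L)^{-N}$ throughout the cube $\|t\|_\infty\le L-b(Y)$. For fixed $Y$ and $t$, (11) gives

$$\mathbb E_{s,B}\|\hat w(Y,t)-t-v\|^2\ge\mathbb E_{s,B}\|v\|^2 .$$

Integrating over that cube,

$$\mathbb E\|\hat w-w^*\|^2\ge\mathbb E\Big[\big(1-b(Y)/L\big)_+^N\,\|v\|^2\Big].$$

The right side tends to $\Gamma_k$ as $L\to\infty$, by monotone convergence. The worst case over $w^*$ and $H$ is at least this average. Hence $\mathcal E_N\ge\Gamma_k$.

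*Choice of $k$.* For real $k>0$, the derivative of $\log\Gamma_k$ is $1/\sqrt{k(h+k)}-2/(m+2k)$. It is positive exactly when $k<k^*:=m^2/(4f)$. If $p\le1/4$, then $k^*\ge f$, so the maximum is $\Gamma_f=\Gamma$.

If $p\ge1/4$, then $k^*\le f$ and $\ell=m/M$. Expanding the squares gives

$$\Gamma-\Gamma_k=\frac{(\sqrt k-\ell\sqrt n)^2}{\ell hc},\qquad k-\ell^2n=(1-\ell^2)(k-k^*).$$

So $\max_k\Gamma_k=\Gamma$ if $k^*$ is an integer. In general, let $k$ be an integer nearest to $k^*$. Then $|\sqrt k-\ell\sqrt n|\le1/(2\ell\sqrt n)$. Using $n\ge h\ge M/2$ and $c\ge m$, we obtain $\Gamma-\Gamma_k\le M/m^4$. Also $\Gamma-\Gamma_0=1/M$. Since $\Gamma\ge1/m$, the relative gap is at most

$$\min\{M/m^3,\ m/M\}\le M^{-1/2}.\qquad\blacksquare$$

### 6) Proof of Theorem 2

The hypotheses imply $M^2\le N$ and $\tau\le1$. Apply (8) with $n=2$ to every pair of honest clients. With probability at least $1-N^{-7}$, all distinct $i,j\in H$ satisfy

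$$\big|\|x_i-w^*\|^2-1\big|\le\tau,\qquad\big|\|x_i-x_j\|^2-2\big|\le2\tau.\tag{12}$$

Take $r_i=1$ for all $i$. Then $G_{ii}=1$, and $|G_{ij}|\le\tau$ whenever $i\ne j$ are not in conflict. So the conflict graph is $M\tau$-consistent. On the event (12), the pair $(H,w^*)$ is $M\tau$-admissible. Lemmas 3 and 4 complete the proof. $\blacksquare$

### 7) Proof of Theorem 3

Put $\delta=3(\sqrt M+4\sqrt{\log N})/\sqrt N$ and $\theta=\delta\sqrt{M/m}$. Since $N=TM^2/m$, we have $TM\le N\le TM^2$. Hence

$$\delta^2\le\theta^2\le\frac{18(M+16\log N)}{TM}\le\frac{C\log T}T .$$

For $T$ large enough, $\delta\le1$ and $M\le N$.

*The rule.* Call $w$ a *candidate* if, for some set of $h$ clients, the Gram matrix of their vectors $x_i-w$ is within $\delta$ of $I$. The set $\mathcal C$ of candidates is compact. Take the centre of the smallest ball containing $\mathcal C$, or take $x_1$ if $\mathcal C$ is empty. Then apply Steps 4 and 5.

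By (8), with probability at least $1-2N^{-8}$, the honest set witnesses that $w^*\in\mathcal C$. On that event, $\max_{i\in H}\|x_i-w^*\|^2\le2$. By Lemma 4, it suffices to bound the radius $\varrho$ of the smallest ball containing $\mathcal C$.

*Any $K$ candidates lie in a small ball.* Let $w_1,\dots,w_K$ be candidates, with witnessing sets $H_q$ and Gram matrices $F^q$. Set $r_i=\|x_i-w_q\|^2$ for the first $q$ such that $i\in H_q$. If there is no such $q$, set $r_i=1$. Write $u^q=u(w_q)$.

Fix $q$ and $q'$. The set $O=H_q\cap H_{q'}$ has at least $m$ members. Let $d$ be the restriction of $u^q-u^{q'}$ to $O$. By (6),

$$F^q_O-F^{q'}_O=d\mathbf 1^\top+\mathbf 1d^\top .$$

The left side has norm at most $2\delta$. The right side has norm $|\langle d,\mathbf 1\rangle|+\|d\|\sqrt{|O|}$. Hence $\|d\|\le2\delta/\sqrt m$.

Every $i\in H_q$ belongs to some $H_{q'}$ with $u_i^{q'}=0$. Therefore $\sum_{i\in H_q}(u^q_i)^2\le4K\delta^2/m$. By Cauchy–Schwarz and (6),

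$$\sum_{i\in H_q}|u_i^q|\le2\theta\sqrt K,\qquad\|G_{H_q}-I\|\le\delta+4\theta\sqrt K\le5\theta\sqrt K.\tag{13}$$

Now join two distinct clients when no $H_q$ contains both. Let $U$ be an independent set of this graph with $|U|\ge2$. Every entry of $G_U$, including each diagonal entry, lies in some block $H_q\times H_q$.

By inclusion–exclusion, $G_U-I$ is a signed sum of $2^K-1$ matrices. Each is the restriction of $G-I$ to $U\cap\bigcap_{q\in A}H_q$ for a nonempty $A\subseteq[K]$, padded with zeros. By (13),

$$\|G_U-I\|\le\varepsilon:=5\cdot2^K\theta\sqrt K .$$

The same bound holds when $U$ is a single client: either that client lies in some $H_q$, or $G_{ii}=1$.

So the graph is $\varepsilon$-consistent, and every $(H_q,w_q)$ is $\varepsilon$-admissible. By Lemma 3, the single point $\tilde w$ defined by this graph has squared distance at most $(1+7\varepsilon)\Gamma$ from all of $w_1,\dots,w_K$.

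*From $K$ candidates to all candidates.* The centre of the smallest ball containing a compact set is a convex combination of points of the set on the ball's boundary. So there is a distribution on $\mathcal C$ with total variance $\varrho^2$.

The empirical variance of $K$ independent draws from this distribution has expectation $(1-1/K)\varrho^2$. It is also at most the mean squared distance of the draws from any point, and hence at most $(1+7\varepsilon)\Gamma$. Thus

$$\varrho^2\le\frac{1+35\cdot2^K\theta\sqrt K}{1-1/K}\,\Gamma .$$

Take $K=\lfloor\frac14\log_2T\rfloor$. Then $2^K\theta\sqrt K\le CT^{-1/4}\log T$, and so $\varrho^2\le(1+C/\log T)\Gamma$. $\blacksquare$

Corollary 1 follows by combining Theorems 1 and 3.

### 8) Proof of Theorem 4

If the attackers send zero, the server has only $h$ Gaussian observations. Its minimax error is then the classical value $1/h$ [20].

For the upper bound, average any independent set $U$ of size $h$ in the conflict graph, or take $x_1$ if there is none. Then apply Steps 4 and 5.

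Write $y_i=x_i-w^*$, and condition on the attackers' vectors. For an attacker $i$ and an honest client $l$, we have $\langle y_i,y_l\rangle\sim\mathcal N(0,\|y_i\|^2/N)$. So with probability at least $1-N^{-6}$, both (12) and $|\langle y_i,y_l\rangle|\le\tau\|y_i\|$ hold for all relevant pairs.

On this event $U$ exists, and it contains an honest client $l$ because $h>f$. An attacker $i\in U$ is not in conflict with $l$. Therefore

$$\big|\|y_i\|^2-1\big|\le3\tau+2\tau\|y_i\|,$$

which implies $\big|\|y_i\|^2-1\big|\le C\tau$. With $r_i=1$, we thus have $|u_i(w^*)|\le C\tau$ for all $i\in U$. Equation (7) gives $\|\bar x_U-w^*\|^2\le1/h+C\tau$, and Lemma 4 completes the proof. $\blacksquare$
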